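\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\Lip}{\mathrm{Lip}}
\newcommand{\R}{\mathbb{R}}

\title{$\Lip(\gamma)$ Neural Networks: \\ A Change of Scale Is Enough}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\Lip(2)$-norm of a vector field controls its size, its derivative, and the variation of that derivative. In their work on log neural controlled differential equations, Walker et al.\ state a bound on this norm for a depth $m$ SiLU network, given by a polynomial of order $m!$ in the norms of the weights and biases. This paper gives a short proof of a bound of order $2m$. The input is rescaled after every affine map and every activation, which removes the need for a composition lemma or a recurrence for the derivatives. The order $2m$ is shown to be optimal, so the published order is valid exactly when $m\geq3$. The same argument bounds the $\Lip(\gamma)$-norm for every $\gamma>1$.
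\end{abstract}

\section{Introduction}

\subsection{Log Neural Controlled Differential Equations}

Log neural controlled differential equations (Log-NCDEs) are time series models built from the iterated Lie brackets of a neural network $f_\theta$ \citep{walker}. Their construction calls for control of the $\Lip(\gamma)$-norm of $f_\theta$. For a fully connected neural network (FCNN) with $m$ SiLU layers and inputs in $[-1,1]^{n_{in}}$, \citet[Theorem 3.1]{walker} state that $f_\theta\in\Lip(2)$ and
\begin{equation}
\label{eq:original}
    \|f_\theta\|_{\Lip(2)}\leq C\,P_{m!}\left(\{\|W^i\|_2,\|b^i\|_2\}_{i=1}^m\right).
\end{equation}
Here $W^i$ and $b^i$ are the weights and biases, $P_{m!}$ is a polynomial of order $m!$, and $C$ depends only on $m$, the input dimension $n_{in}$, and the hidden dimension $n_h$.

Their argument has two stages. One is an explicit bound for the composition of two $\Lip(\gamma)$ functions, in which two Taylor remainders are each estimated for near and for distant pairs of points. The other is a neuron-by-neuron bound for a single layer, which depends on all the preceding layers.

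\subsection{Derivative Bounds for Neural Networks}

The derivatives of a network have also been studied outside rough path theory. \citet{szegedy} bounded the Lipschitz constant using the product of the layers' operator norms. Second derivatives were bounded by \citet{singla}, \citet{srinivas}, and \citet{entesari}, and derivatives of all orders by \citet{deryck}, \citet{doumeche}, \citet{hu}, and \citet{dick}, among others.

The shortest existing route to \eqref{eq:original} that we know of adapts the method of \citet{entesari}. A composition inequality for Jacobians and an estimate for one layer give Lipschitz constants $\ell_i$ and $\kappa_i$ for the first $i$ layers and their Jacobian,
\begin{equation}
\label{eq:recurrence}
\begin{aligned}
    \ell_i&=\|\sigma'\|_\infty\|W^i\|_2\,\ell_{i-1},\\
    \kappa_i&=\|\sigma'\|_\infty\|W^i\|_2\,\kappa_{i-1}+\|\sigma''\|_\infty\|W^i\|_2^2\,\ell_{i-1}^2,
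\end{aligned}
\end{equation}
where $\sigma$ is the activation function. One then estimates the solution of this system. \citet[Theorem 1]{dick} give the corresponding system for derivatives of every order, with constants independent of the width.

\subsection{Contributions}

This paper replaces both approaches with a change of scale. As the network is assembled, its input is rescaled so that the map and its Jacobian both remain $1$-Lipschitz. The only non-linear estimate then contains no weights, and there is no recurrence to solve.

The outcome is Theorem \ref{thm:main}, a bound of order $2m$ whose entire proof is Appendix \ref{app:main}. It implies \eqref{eq:original} for all $m\geq3$. Section \ref{sec:sharp} shows that \eqref{eq:original} is false as printed for $m=1,2$, and that $2m$ is the correct order at every depth. Section \ref{sec:higher} applies the same proof to $\gamma>2$, a case which \citet{walker} leave for future work.

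\section{Mathematical Background}

Vectors carry the Euclidean norm, and linear and multilinear maps carry the induced operator norm. All of these are written $\|\cdot\|$, so $\|W\|=\|W\|_2$. The input domain is the cube $A=[-1,1]^{n_{in}}$.

\subsection{$\Lip(\gamma)$ Functions}

For a smooth function on $A$, the definition of \citet{stein} used by \citet{walker} takes the following form.

\begin{definition}
\label{def:lip}
Let $f:\R^{n_{in}}\to\R^d$ be smooth, let $N\geq1$ be an integer, and let $\gamma\in(N-1,N]$. For $0\leq j\leq N-1$, set
\[
    R_j(x,y)=D^jf(y)-\sum_{l=0}^{N-1-j}\frac{1}{l!}D^{j+l}f(x)\big[\,\cdot\,,(y-x)^{\otimes l}\big].
\]
Then $\|f\|_{\Lip(\gamma)}$ is the least $M$ such that $\|D^jf(x)\|\leq M$ and $\|R_j(x,y)\|\leq M\|y-x\|^{\gamma-j}$ for all such $j$ and all $x,y\in A$.
\end{definition}

For $\gamma=2$, the four conditions are
\begin{equation}
\label{eq:lip2}
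\begin{gathered}
    \|f(x)\|\leq M,\qquad \|Df(x)\|\leq M,\qquad \|Df(y)-Df(x)\|\leq M\|y-x\|,\\
    \|f(y)-f(x)-Df(x)(y-x)\|\leq M\|y-x\|^2.
\end{gathered}
\end{equation}

\subsection{Fully Connected Neural Networks}

\begin{definition}
The SiLU activation function is $\sigma(t)=t/(1+e^{-t})$ \citep{elfwing}, and it acts on vectors coordinatewise. A depth $m$ SiLU FCNN is a map
\[
    f_\theta=L^m\circ\cdots\circ L^1,\qquad L^i(y)=\sigma(W^iy+b^i),
\]
on $\R^{n_{in}}$, where the matrices $W^i$ and vectors $b^i$ have any compatible dimensions.
\end{definition}

The size of the parameters will be measured by
\[
    a_i=1+\|W^i\|+\|b^i\|,\qquad Q=a_1a_2\cdots a_m.
\]
Thus $Q$ is a polynomial of order $m$ in the norms of the weights and biases.

\section{Method}

\subsection{Rescaling the Input}

Dividing the input of a map by $r\geq1$ shrinks all of its derivatives by a factor of at least $r$. A layer acts on the output, so it commutes with this operation. Hence, any growth in the derivatives can be cancelled as soon as it occurs. The $i^{\text{th}}$ affine map is cancelled by taking $r=a_i$, and each activation by taking $r=2$. Undoing the total rescaling $2^mQ$ at the end gives the following bound.

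\begin{theorem}
\label{thm:main}
Every depth $m$ SiLU FCNN is $\Lip(2)$ on $A$, with
\[
    \|f_\theta\|_{\Lip(2)}\leq\max\left\{\sqrt{n_{in}}\,Q,\;4^mQ^2\right\}
    \leq 4^m\sqrt{n_{in}}\prod_{i=1}^m\left(1+\|W^i\|_2+\|b^i\|_2\right)^2.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:main}.
\end{proof}

When $m\geq3$, we have $2m\leq m!$. Therefore \eqref{eq:original} holds with $C=4^m\sqrt{n_{in}}$ and the polynomial $Q^2$, or with $a_1^{m!-2m}Q^2$ if the order is to be exactly $m!$. The constant does not depend on the hidden or output dimensions.

\subsection{The Optimal Order}
\label{sec:sharp}

\begin{theorem}
\label{thm:sharp}
For every depth $m$, every choice of dimensions, and every $w>0$, there is a SiLU FCNN with $\|W^i\|=w$ and $b^i=0$ for all $i$ such that
\[
    \|f_\theta\|_{\Lip(2)}\geq 2(w/2)^{2m}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:sharp}.
\end{proof}

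Letting $w\to\infty$ rules out any polynomial bound of order less than $2m$. In particular, the orders $1!$ and $2!$ in \eqref{eq:original} must be corrected to $2$ and $4$, which are the orders supplied by Theorem \ref{thm:main}.

\subsection{Higher Regularity}
\label{sec:higher}

When more derivatives are required, the rescaling changes only in the factor assigned to each activation.

\begin{theorem}
\label{thm:higher}
Let $N\geq2$ be an integer, $\gamma\in(N-1,N]$, and $K=(N!)^{2m}Q$. Every depth $m$ SiLU FCNN satisfies
\[
    \|f_\theta\|_{\Lip(\gamma)}\leq\max\left\{\sqrt{n_{in}}\,Q,\;2K^\gamma\right\}.
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:higher}.
\end{proof}

\subsection{Limitations}

The constants have not been optimised. For a particular network, especially one with small weights, evaluating \eqref{eq:recurrence} gives tighter derivative bounds. Furthermore, the argument uses the fact that a network is defined on all of $\R^{n_{in}}$. It does not recover the composition lemma of \citet{walker}, which applies on arbitrary closed subsets of Banach spaces.

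\section{Discussion}

The proof of \citet{walker},\footnote{Log-NCDEs are also treated in the thesis of \citet{thesis}, whose full text we have not consulted. The comparison here is with the conference paper.} a proof through \eqref{eq:recurrence}, and the present proof share three routine steps: scalar bounds on SiLU, a bound on the values of the network, and a Taylor estimate. They differ in how the derivatives are carried through the layers. The first two each need a general composition inequality, a weight-dependent estimate for the Jacobian of a layer, and an analysis of the resulting non-linear iteration. Here these three steps reduce to one numerical fact: if $g$ and $Dg$ are $1$-Lipschitz, then $\sigma\circ g$ and its Jacobian are $2$-Lipschitz. The order $2m$ also needs no calculation, since each of $m$ layers contributes one factor to the scale and each of two derivatives contributes one power of the scale.

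The ingredients are classical. The numerical fact is a weight-free case of the product rule estimate behind \eqref{eq:recurrence}, and is proved directly below. Normalising by a dilation is a standard device in analysis, and multiplying one factor per layer follows \citet{szegedy}. Polynomial growth of the derivatives is also known, and \citet{doumeche} use networks of width one to show that their order is optimal for $\tanh$. The contribution of this paper is the use of repeated rescaling to remove the iteration from the proof.

\section{Conclusion}

This paper proved the $\Lip(2)$ bound behind Log-NCDEs using the first-order chain rule and a change of scale. The bound has the optimal order $2m$, is independent of the width, and extends to every $\gamma>1$. Of the two obstacles to higher depth Log-NCDEs identified by \citet{walker}, the remaining one is the cost of computing the iterated Lie brackets.

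\appendix

\section{Proof of Theorem \ref{thm:main}}
\label{app:main}

\subsection{The Activation Function}

\begin{lemma}
\label{lem:silu}
For all $t\in\R$, $\;|\sigma(t)|\leq|t|$, $\;|\sigma'(t)|\leq\frac54$, and $|\sigma''(t)|\leq\frac34$.
\end{lemma}
\begin{proof}
Write $\sigma=ts$, where $s=(1+e^{-t})^{-1}\in(0,1)$. Since
\[
    0<s'=s(1-s)=\frac{1}{2+2\cosh t}\leq\frac{1}{4+t^2},
\]
both $s'$ and $|t|s'$ are at most $\frac14$. Now use $\sigma'=s+ts'$ and $\sigma''=2s'+ts'(1-2s)$.
\end{proof}

\subsection{The Network}

For a smooth map $g$ on $\R^{n_{in}}$, let $[g]\in[0,\infty]$ be the larger of the Lipschitz constants of $g$ and $Dg$. Replacing $g$ with $g(\cdot/r)$ divides these constants by $r$ and $r^2$ respectively. Hence,
\begin{equation}
\label{eq:scale}
    r^{-2}[g]\leq[g(\cdot/r)]\leq r^{-1}[g]\qquad\text{for } r\geq1.
\end{equation}

\begin{proof}[Proof of Theorem \ref{thm:main}]
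If $[g]\leq1$, then
\begin{equation}
\label{eq:step}
    [W^ig+b^i]\leq a_i\qquad\text{and}\qquad[\sigma\circ g]\leq2.
\end{equation}
The first bound holds because $\|W^i\|\leq a_i$. For the second, write
\[
    D(\sigma\circ g)=\operatorname{diag}(\sigma'(g))\,Dg.
\]
The norm of a diagonal matrix is its largest absolute entry, and $g$ is $1$-Lipschitz. So, by Lemma \ref{lem:silu}, the left factor is bounded by $\frac54$ and is $\frac34$-Lipschitz. The right factor is bounded by $1$ and is $1$-Lipschitz. Their product is therefore bounded by $\frac54$ and has Lipschitz constant at most $\frac54+\frac34=2$, which proves \eqref{eq:step}.

By \eqref{eq:scale} and \eqref{eq:step}, the property $[g]\leq1$ survives the $i^{\text{th}}$ affine map if the input is then divided by $a_i$, and it survives an activation if the input is then divided by $2$. That is,
\[
    [g]\leq1\quad\Longrightarrow\quad\big[(L^i\circ g)(\cdot/(2a_i))\big]\leq1.
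\]
Starting from the identity map and applying this for $i=1,\ldots,m$ gives $[f_\theta(\cdot/(2^mQ))]\leq1$. By \eqref{eq:scale},
\[
    [f_\theta]\leq4^mQ^2.
\]
This gives the second and third conditions in \eqref{eq:lip2} with $M=4^mQ^2$. The fourth follows by integrating the third along the segment from $x$ to $y$.

Finally, as $|\sigma(t)|\leq|t|$, the layer $L^i$ maps the ball of radius $\rho\geq1$ about the origin into the ball of radius $a_i\rho$. The cube $A$ lies in the ball of radius $\sqrt{n_{in}}$, so
\begin{equation}
\label{eq:value}
    \sup_{x\in A}\|f_\theta(x)\|\leq\sqrt{n_{in}}\,Q,
\end{equation}
which gives the first condition.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}
\label{app:sharp}

\begin{proof}
Let each $W^i$ have top left entry $w$ and all other entries zero, and let $b^i=0$. Then $f_\theta(te_1)=h_m(t)e_1$, where $h_0(t)=t$ and $h_i=\sigma(wh_{i-1})$. Since $\sigma(0)=0$ and $\sigma'(0)=\sigma''(0)=\frac12$, induction gives $h_i(0)=0$, $h_i'(0)=(w/2)^i$, and, for $i\geq1$,
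\[
    h_i''(0)=\frac{w^2}{2}h_{i-1}'(0)^2+\frac w2h_{i-1}''(0)\geq2(w/2)^{2i}.
\]
Taking $x=0$, $y=te_1$, and $t\to0$ in the third condition of \eqref{eq:lip2} shows that $\|f_\theta\|_{\Lip(2)}\geq h_m''(0)$.
\end{proof}

\section{Proof of Theorem \ref{thm:higher}}
\label{app:higher}

\subsection{The Activation Function}

\begin{lemma}
\label{lem:siluN}
If $N\geq2$ and $1\leq j\leq N$, then $|\sigma^{(j)}|\leq N!$.
\end{lemma}
\begin{proof}
The case $j=1$ follows from Lemma \ref{lem:silu}. With $s$ as in its proof,
\[
    \big(s^p(1-s)^q\big)'=p\,s^p(1-s)^{q+1}-q\,s^{p+1}(1-s)^q.
\]
By induction, for $j\geq1$, $s^{(j)}$ is a signed sum of $j!$ terms $s^p(1-s)^q$ with $p,q\geq1$ and $p+q=j+1$. Hence $|s^{(j)}|\leq j!\,s'$. For $j\geq2$, it follows that $|\sigma^{(j)}|=|ts^{(j)}+js^{(j-1)}|\leq j!/2$.
\end{proof}

\subsection{The Network}

\begin{proof}[Proof of Theorem \ref{thm:higher}]
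Let $[g]_N=\max_{1\leq k\leq N}\sup_{x\in\R^{n_{in}}}\|D^kg(x)\|$. As before, $[g(\cdot/r)]_N\leq[g]_N/r$ for $r\geq1$, and $[W^ig+b^i]_N\leq a_i[g]_N$. Fa\`a di Bruno's formula states that
\[
    D^k(\sigma\circ g)[v_1,\ldots,v_k]
    =\sum_\pi\sigma^{(|\pi|)}(g)\odot\bigodot_{B\in\pi}D^{|B|}g\big[(v_l)_{l\in B}\big],
\]
where $\odot$ is the coordinatewise product and $\pi$ ranges over the partitions of $\{1,\ldots,k\}$, of which there are at most $k!$. Suppose that $[g]_N\leq1$, $k\leq N$, and the $v_l$ are unit vectors. Since $\|u\odot v\|\leq\|u\|_\infty\|v\|\leq\|u\|\|v\|$, Lemma \ref{lem:siluN} bounds the norm of each summand by $N!$. Thus $[\sigma\circ g]_N\leq(N!)^2$.

Rescaling as in Appendix \ref{app:main}, with $(N!)^2$ in place of $2$, gives $[f_\theta(\cdot/K)]_N\leq1$. Equivalently,
\begin{equation}
\label{eq:allk}
    \|D^kf_\theta(x)\|\leq K^k\qquad\text{for all } x \text{ and } 1\leq k\leq N.
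\end{equation}
The cases $k=N-1$ and $k=N$ imply
\[
    \|R_{N-1}(x,y)\|\leq K^{N-1}\min\{2,K\|y-x\|\}\leq2K^\gamma\|y-x\|^{\gamma-N+1},
\]
because $\min\{2,t\}\leq2t^\alpha$ for $t\geq0$ and $0<\alpha\leq1$. For $j<N-1$, the map $y\mapsto R_j(x,y)$ vanishes at $x$ and has derivative $R_{j+1}(x,y)$. Integrating along segments and descending in $j$ gives
\[
    \|R_j(x,y)\|\leq2K^\gamma\|y-x\|^{\gamma-j}\qquad\text{for } 0\leq j\leq N-1.
\]
The other conditions in Definition \ref{def:lip} follow from \eqref{eq:value} and \eqref{eq:allk}, as $K\geq1$.
\end{proof}

\end{document}
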